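# A Short Proof of the Integral Formula and the Tail Bound of the Fourier Accountant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight $(\varepsilon,\delta)$-guarantees for iterative differentially private algorithms can be computed with the Fourier accountant of Koskela, Jälkö and Honkela. Its theory has two parts: an exact integral formula for $\delta(\varepsilon)$, and a bound for the tail of that integral for the subsampled Gaussian mechanism. We prove both from first principles in about a page. The formula follows from a known change of measure. The difficulty lies in the tail bound, which has so far rested on a Rényi divergence estimate of Mironov, Talwar and Zhang, proved by splitting an integral and analysing cases. We replace that argument by one differentiation, a Gaussian shift and Minkowski's inequality. The new proof gives the same bound under weaker hypotheses.

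## 1 Introduction

Differential privacy (DP) [5] is the standard way to quantify what a learning algorithm reveals about its training data. Algorithms such as DP stochastic gradient descent [1] access the data thousands of times, so their guarantees depend on an accurate analysis of compositions.

The moments accountant [1] bounds the cost of a composition through the moment generating function of the privacy loss. Exact values require the whole privacy loss distribution (PLD), which was developed for discrete mechanisms in [9, 11]. Koskela, Jälkö and Honkela [8] treated continuous mechanisms and evaluated the resulting convolutions by the fast Fourier transform. Their main text contains two theorems. The first [8, Thm. 6] writes the tight $\delta(\varepsilon)$ as an integral over $(\varepsilon,\infty)$. The second [8, Thm. 8] bounds the part of this integral beyond a truncation point $L$ for the Poisson subsampled Gaussian mechanism.

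Short proofs of the integral formula are by now known [4, 7, 12]. The tail bound is harder. In [8] it is deduced from the proof of a Rényi differential privacy (RDP) bound of Mironov, Talwar and Zhang [10, Thm. 11], which builds on [3]. That proof cuts an integral at a chosen point. One piece is symmetrised and bounded using an inequality from [3]. The other needs a Gaussian tail estimate followed by three parameter cases [10, Lemmas 8–10]. Other bounds for the same moment have been derived from Taylor expansions with explicit remainder estimates, see [12, Sec. 6.6] and [2].

We prove both theorems of [8] at full strength, without using any result of the papers above. For the integral formula taken alone we do not improve on the known short argument, which we reproduce. The simplification is in the tail bound, where the chain of estimates in [3, 10] is replaced by Lemma 5. Its proof has no splitting, no tail estimate and no cases, and to our knowledge it is new. It also removes the restriction $q\le 1/5$ and one of the two conditions on $L$, and it relaxes $\sigma\ge4$ to $\sigma\ge 3/2$.

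## 2 Differential privacy

Let $\sim$ be a symmetric neighbouring relation on datasets, such as the remove/add relation or the substitute relation.

**Definition 1.** Let $\varepsilon>0$ and $\delta\in[0,1]$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$
\mathbb P(\mathcal M(X)\in E)-e^{\varepsilon}\,\mathbb P(\mathcal M(Y)\in E)\le\delta
$$
for all $X\sim Y$ and all measurable sets $E$. It is *tightly* $(\varepsilon,\delta)$-DP if $\delta$ is the least number with this property.

**Definition 2.** The *composition* of $\mathcal M_1,\dots,\mathcal M_k$ runs these mechanisms on the same dataset with independent randomness and releases all $k$ outputs.

This is the notion of composition used in [8].

## 3 Privacy loss distribution

As in [8], we assume that $\mathcal M(X)$ has an everywhere positive density $f_X$ on $\mathbb R$ for each dataset $X$.

**Definition 3.** For $X\sim Y$, the *privacy loss function* is $\mathcal L_{X/Y}=\log(f_X/f_Y)$. The *privacy loss distribution* $\omega_{X/Y}$ is the law of $\mathcal L_{X/Y}(t)$ when $t$ has density $f_X$.

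In [8, Def. 4] the function $\mathcal L=\mathcal L_{X/Y}$ is taken to be continuously differentiable with a differentiable inverse. Our PLD then has the density $f_X(\mathcal L^{-1}(s))\,|(\mathcal L^{-1})'(s)|$ on $\mathcal L(\mathbb R)$. This is the definition given there, with the absolute value that is needed when $\mathcal L$ decreases. We do not need this regularity.

**Theorem 4.** *Let $\varepsilon>0$, and let $\omega^{i}_{X/Y}$ be the PLD of $\mathcal M_i$. The composition of $\mathcal M_1,\dots,\mathcal M_k$ is tightly $(\varepsilon,\delta(\varepsilon))$-DP for*
$$
\delta(\varepsilon)=\sup_{X\sim Y}\max\{\delta_{X/Y}(\varepsilon),\delta_{Y/X}(\varepsilon)\},
$$
*where*
$$
\delta_{X/Y}(\varepsilon)=\int_\varepsilon^\infty(1-e^{\varepsilon-s})\,\big(\omega^{1}_{X/Y}*\dots*\omega^{k}_{X/Y}\big)(\mathrm ds).
\tag{3.1}
$$

Taking all the mechanisms equal gives [8, Thm. 6]. The proof is in Appendix A. It is the change of measure of [4, Lemma 9] and [12, Prop. 7], applied to the product density, whose privacy loss is a sum of independent terms [6, 11].

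## 4 Subsampled Gaussian mechanism

Let $0<q\le1$ be the sampling probability and $\sigma>0$ the noise level, and write $\tau=1/\sigma^2$. The tail bound of [8] concerns the pair
$$
f_X=(1-q)\,\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2),\qquad f_Y=\mathcal N(0,\sigma^2),
$$
which describes Poisson subsampling under the remove/add relation. From now on $\omega$ denotes the PLD $\omega_{X/Y}$ of this pair, or a random variable with that law. Its $k$-fold convolution is $\omega^{*k}$.

Let $T\sim\mathcal N(0,\sigma^2)$ and
$$
W=\exp\Big(\frac{2T-1}{2\sigma^2}\Big).
$$
Then $W$ is the ratio of the densities of $\mathcal N(1,\sigma^2)$ and $\mathcal N(0,\sigma^2)$ at $T$. Hence $f_X(T)/f_Y(T)=1-q+qW$, and
$$
\mathbb E[e^{\lambda\omega}]=\int\Big(\frac{f_X}{f_Y}\Big)^{\lambda+1}f_Y\,\mathrm dt=\mathbb E\big[(1-q+qW)^{\lambda+1}\big].
\tag{4.1}
$$

We use two classical facts about $W$. Weighting an expectation by $W$ replaces $T$ by $T+1$, which multiplies $W$ by $e^\tau$. Thus, for measurable $g\ge0$,
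$$
\mathbb E[W g(W)]=\mathbb E[g(e^{\tau}W)].
\tag{4.2}
$$
This is the one dimensional Cameron–Martin formula. Also, $\log W\sim\mathcal N(-\tau/2,\tau)$, so for $p\ge1$,
$$
\|W\|_p:=(\mathbb E[W^p])^{1/p}=e^{(p-1)\tau/2}.
\tag{4.3}
$$

## 5 Error estimates

The Fourier accountant stops the integral (3.1) at a point $L>\varepsilon$. The integrand lies in $[0,1]$, so the neglected part is at most $\int_L^\infty\omega^{*k}(\mathrm ds)$. Let $S_k$ be a sum of $k$ independent copies of $\omega$. As in [8], we apply Markov's inequality to $e^{\lambda S_k}$ and obtain, for every $\lambda>0$,
$$
\int_L^\infty\omega^{*k}(\mathrm ds)=\mathbb P(S_k\ge L)\le\big(\mathbb E[e^{\lambda\omega}]\big)^k e^{-\lambda L}.
\tag{5.1}
$$
It remains to bound the moment (4.1).

### 5.1 Moment generating function

**Lemma 5.** *For all $0<q\le1$, $\sigma>0$ and real $\lambda\ge1$,*
$$
\mathbb E[e^{\lambda\omega}]\le1+\frac{\lambda(\lambda+1)}2\,q^2(e^\tau-1)\,K(q),
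\qquad
K(q)=\big(1-q+q\,e^{(\lambda+3)\tau/2}\big)^{\lambda-1}.
$$

The proof is in Appendix B.1. Minkowski's inequality applied directly to (4.1) gives only $1+O(q)$, because it ignores the cancellation $\mathbb E[W-1]=0$. We therefore first differentiate in $q$ and use (4.2) to extract the factor $q(e^\tau-1)$. What remains is a moment of the same type, for which Minkowski's inequality is accurate enough.

Expansions of (4.1) in $q$ appear in [1, 2]. The lemma has the exact coefficient of $q^2$, and it is an equality for $\lambda=1$.

### 5.2 Convolution tail bound

**Theorem 6.** *Let $0<q\le1$ and $\sigma\ge3/2$. Suppose that*
$$
1<\lambda\le\tfrac12\sigma^2c,\qquad\text{where } c=\log\Big(1+\frac1{q(\lambda-1)}\Big).
\tag{5.2}
$$
*Then*
$$
\mathbb E[e^{\lambda\omega}]\le1+\frac{2q^2\lambda(\lambda+1)}{\sigma^2},
\tag{5.3}
$$
*and for all $k\ge1$ and $L>0$,*
$$
\int_L^\infty\omega^{*k}(\mathrm ds)\le\Big(1+\frac{2q^2\lambda(\lambda+1)}{\sigma^2}\Big)^k e^{-\lambda L}.
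\tag{5.4}
$$

The proof, in Appendix B.2, amounts to observing that (5.2) gives $K(q)\le e$.

For $\lambda=L/2$, the bound (5.4) is the conclusion of [8, Thm. 8]. The hypotheses there are $q\le1/5$, $\sigma\ge4$ and
$$
1<\lambda\le\tfrac12\sigma^2c-2\log\sigma,
\qquad
\lambda\le\frac{\frac12\sigma^2c-\log5-2\log\sigma}{c+\log(q\lambda)+1/(2\sigma^2)}.
\tag{5.5}
$$
The first condition in (5.5) already implies (5.2), so Theorem 6 contains that theorem.

### 5.3 Relation to the RDP bound

The estimate behind [10, Thm. 11] is (5.3) with $\lambda=\alpha-1$. It is proved there for $q\le1/5$, $\sigma\ge4$ and
$$
1<\alpha\le\tfrac12\sigma^2\ell-2\log\sigma,
\qquad
\alpha\le\frac{\frac12\sigma^2\ell^2-\log5-2\log\sigma}{\ell+\log(q\alpha)+1/(2\sigma^2)},
\tag{5.6}
$$
where $\ell=\log\big(1+\frac1{q(\alpha-1)}\big)$.

Our argument recovers this estimate in its whole range, without the second condition. If $\alpha>2$, then $\ell\le c$, so the first condition implies (5.2). If $1<\alpha\le2$, then $0<\lambda\le1$, and the concavity of $x^\lambda$ together with Lemma 5 at the exponent $1$ gives
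$$
\mathbb E[e^{\lambda\omega}]\le(\mathbb E[e^{\omega}])^\lambda\le1+\lambda q^2(e^\tau-1)\le1+2\lambda q^2\tau .
$$

Conditions (5.5) and (5.6) differ by a square in the numerator and by the shift from $\lambda$ to $\lambda+1$. For example, $q=1/5$, $\sigma=100$ and $\lambda=80$ satisfy (5.5), whereas at $\alpha=81$ the last fraction in (5.6) is less than $3$. Thus [8, Thm. 8] as printed includes parameters not covered by [10, Thm. 11]. Theorem 6 shows that it holds for these as well.

## 6 Numerical illustration

Lemma 5 and (5.1) give a tail bound for every $\sigma>0$. For $\sigma<4$, the authors of [8] use instead an approximate bound, obtained by dropping a remainder term from a lemma of [1].

The table compares the two for the parameters of [8, Table 2], namely $k=10^4$, $q=0.01$, $\sigma=1.5$ and $\lambda=L/2$. Our values use $(1+x)^k\le e^{kx}$ and are rounded up. In each row the proved bound is below the approximate one.

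| $L$ | approximate bound of [8] | Lemma 5 and (5.1) |
|---|---|---|
| 2 | $3.32\cdot10^{-1}$ | $2.4\cdot10^{-1}$ |
| 4 | $4.96\cdot10^{-3}$ | $1.9\cdot10^{-3}$ |
| 6 | $3.32\cdot10^{-6}$ | $5.3\cdot10^{-7}$ |
| 8 | $1.00\cdot10^{-10}$ | $6.6\cdot10^{-12}$ |
| 10 | $1.36\cdot10^{-16}$ | $5.1\cdot10^{-18}$ |
| 12 | $8.30\cdot10^{-24}$ | $4.9\cdot10^{-25}$ |

## 7 Conclusions

The integral formula of the Fourier accountant follows from one change of measure, and its tail bound from one differential inequality. The latter also gives a short proof of the moment estimate of [10] under weaker hypotheses. We have not revisited the periodisation and discretisation errors, which are not part of the two theorems. A coupling analysis of these errors, for a modified algorithm, is given in [7]. It would be interesting to find an equally short moment bound for the substitute relation, where both densities are mixtures.

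## Appendix A. Proof for the result of Section 3

*Proof of Theorem 4.* Let $\mathcal M$ be the composition and fix $X\sim Y$. Put $S(t)=\sum_{i=1}^k\mathcal L^i_{X/Y}(t_i)$, where $\mathcal L^i_{X/Y}$ is the privacy loss function of $\mathcal M_i$. By independence, the density of $\mathcal M(Y)$ is $e^{-S}$ times that of $\mathcal M(X)$. Taking expectations over $t\sim\mathcal M(X)$, we get for every measurable $E\subset\mathbb R^k$
$$
\mathbb P(\mathcal M(X)\in E)-e^\varepsilon\,\mathbb P(\mathcal M(Y)\in E)
=\mathbb E\big[(1-e^{\varepsilon-S})\mathbf 1_E\big]
\le\mathbb E\big[(1-e^{\varepsilon-S})\mathbf 1_{\{S>\varepsilon\}}\big],
$$
with equality for $E=\{S>\varepsilon\}$. The terms of $S$ are independent with laws $\omega^i_{X/Y}$, so the right hand side is (3.1). Taking the supremum over ordered pairs of neighbours gives the least admissible $\delta$. ∎

## Appendix B. Proofs for the results of Section 5

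### B.1 Moment generating function

*Proof of Lemma 5.* For $q\in[0,1]$, put
$$
R_j=1-q+q\,e^{j\tau}W\quad(j=0,1,2),\qquad A(q)=\mathbb E[R_0^{\lambda+1}].
$$
By (4.1), $A(q)$ is the quantity to be bounded, and $A(0)=1$. The $q$-derivative of $R_0^{\lambda+1}$ is dominated by the integrable function $(\lambda+1)(1+W)^{\lambda+1}$, so we may differentiate under the expectation:
$$
\begin{aligned}
\frac{A'(q)}{\lambda+1}=\mathbb E\big[(W-1)R_0^\lambda\big]
&=\mathbb E\big[R_1^\lambda-R_0^\lambda\big] &&\text{by (4.2)}\\
&\le\lambda q(e^\tau-1)\,\mathbb E\big[W R_1^{\lambda-1}\big]\\
&=\lambda q(e^\tau-1)\,\mathbb E\big[R_2^{\lambda-1}\big] &&\text{by (4.2).}
\end{aligned}
$$
The inequality is the mean value theorem for $x^\lambda$, since $\lambda\ge1$ and $R_1-R_0=q(e^\tau-1)W\ge0$. By Jensen's inequality, Minkowski's inequality and (4.3),
$$
\mathbb E\big[R_2^{\lambda-1}\big]\le\|R_2\|_\lambda^{\lambda-1}\le\big(1-q+q\,e^{2\tau}\|W\|_\lambda\big)^{\lambda-1}=K(q).
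$$
Since $K$ is nondecreasing, $A'(r)\le\lambda(\lambda+1)(e^\tau-1)K(q)\,r$ for $0\le r\le q$. Integrating over $r\in[0,q]$ gives the claim. ∎

### B.2 Convolution tail bound

*Proof of Theorem 6.* By (5.2), $(\lambda+3)\tau/2\le2\lambda\tau\le c$. Therefore
$$
K(q)\le(1-q+qe^c)^{\lambda-1}=\Big(1+\frac1{\lambda-1}\Big)^{\lambda-1}\le e.
$$
Since $\tau\le4/9$, we have $e^\tau-1\le\tau+\tau^2\le13\tau/9$. As $13e/18<2$, Lemma 5 gives (5.3). Substituting (5.3) into (5.1) gives (5.4). ∎
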